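# Pyramidal traveling salesman problem: a short proof of the corrected Baki–Kabadi theorem

Claude

*Autonomous unpublished manuscript*

**Scope and purpose**

A cheapest pyramidal tour can be found in polynomial time, so conditions that make such a tour optimal give solvable cases of the traveling salesman problem (TSP). Baki and Kabadi combined several conditions of this kind into one, called property $P$. This paper gives a short, self-contained proof of their theorem, after two necessary corrections to its statement.

**Abstract**

We prove that a cost matrix with the Baki–Kabadi property $P$ has an optimal tour that is pyramidal. Two index restrictions in the original definition must be corrected, and we show by examples that keeping either one makes the theorem false. The proof is a direct induction with one short lemma. For their property $P_1$, which contains the Demidenko condition, we give a separate proof that needs no induction on the matrix: delete the peaks of a tour, and put them back on its slopes.

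*Keywords:* Traveling salesman problem; Pyramidal tour; Demidenko condition

## 1. Introduction

Let $C$ be a real $n\times n$ matrix, not necessarily symmetric, in which $C(i,j)$ is the cost of arc $(i,j)$. The TSP asks for a cheapest tour on $N=\{1,\dots,n\}$. A tour is pyramidal if it goes from $1$ to $n$ through increasing nodes and returns through decreasing ones. The best such tour can be computed in $O(n^2)$ time [5].

A classical condition for some optimal tour to be pyramidal is due to Demidenko [4]; see [2, 5, 6] for surveys. Baki and Kabadi [1] extended it to a property $P_1$, and described their argument as the simplest then known for Demidenko's theorem. Their main result [1, Theorem 7] concerns a property $P$, which combines a shortest path condition of Demidenko type with a four-node condition generalizing those of Warren. We know of no later simplification of either proof, though we have not compared the treatment in [6].

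The proof in [1] introduces hereditary properties, argues that each property in question is hereditary, and studies the second largest peak in a smallest counterexample. It also splits the whole sequence of insertion costs of a tour into runs of four types, a decomposition stated there without proof.

We use none of these steps. Locating a single subpath replaces the decomposition, and contracting a single arc replaces heredity and the analysis of peaks. As a result, each step needs just two minors of the matrix. We retain from [1] the aim of making $n-1$ adjacent to $n$, the use of contraction, and the exchanges that the hypothesis itself prescribes.

For $P_1$ we dispense with minors and optimal tours altogether. Any tour is made pyramidal in one pass, by a rule that does not look at the costs. This is an instance of the tour improvement technique (see [2, 3]), and the comparison of insertion costs in it comes from [1].

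Section 2 fixes the notation. Section 3 treats $P_1$. Sections 4 and 5, which are independent of Section 3, prove the main theorem. Appendix A justifies the two corrections. We do not discuss the complexity of testing the conditions.

## 2. Notation, definitions and basic results

We write a path as $\mu=(k_0,\dots,k_m)$. Its cost $C(\mu)=C(k_0,\dots,k_m)$ is the sum of the costs of its arcs, and its inverse is $\mu^{-1}=(k_m,\dots,k_0)$. Diagonal entries of $C$ play no role.

A *peak* of a tour is a node larger than both its neighbors. Thus a tour is pyramidal iff its largest node is its only peak. We call $C$ *solvable* if some optimal tour is pyramidal. Every matrix of order at most 3 is solvable.

The transpose of $C$ is $C^T$. Its reverse $C_R$ is given by $C_R(i,j)=C(n+1-i,n+1-j)$. The cost of inserting node $k$ into arc $(u,v)$ is
$$I_k(u,v)=C(u,k)+C(k,v)-C(u,v).$$
The conditions in [1] are written, for zero diagonal, in terms of $R(i,j,k,l)=C(i,l)+C(k,j)-C(i,j)-C(k,l)$. To compare them with ours, note that $R(u,v,k,k)=I_k(u,v)$ and $R(k,k-1,x,k)=-I_k(x,k-1)$.

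**Definition 1.** An *upper minor* of $C$ is a submatrix with rows $1,\dots,k,i$ and columns $1,\dots,k,j$, where $i,j>k$ and $i\ne j$. A *lower minor* of $C$ is the reverse of an upper minor of $C_R$.

**Observation 1.** If one of $C$, $C^T$, $C_R$ is solvable, then all are. Indeed, a pyramidal tour stays pyramidal when it is inverted, or when each node $k$ is renamed $n+1-k$.

**Observation 2 (contraction).** Cut an optimal tour into node-disjoint paths $\mu_1,\dots,\mu_m$, where $m\ge3$ and single nodes are allowed. Let $C'$ be the submatrix whose rows are their last nodes and whose columns are their first nodes, in this order. Substituting $\mu_h$ for each node $h$ expands an optimal tour for $C'$ into an optimal tour for $C$. Indeed, expansion adds the constant $\sum_h C(\mu_h)$ to the cost, and the original tour is one of the expansions.

## 3. The Demidenko condition and property $P_1$

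**Definition 2** ([1, Definition 6]). $C$ has *property $P_1$* if both $C$ and $C^T$ satisfy
$$\sum_{k=i}^{j} I_k(x,k-1)\le\sum_{k=i}^{j} I_k(u_k,v_k)\tag{1}$$
whenever $2<i\le j<x\le n$ and $u_k,v_k<k$ are distinct for each $k$. The case $i=j$, $v_i=i-1$ is exempt.

**Theorem 1** ([1, Theorem 1]). *A matrix with property $P_1$ is solvable.*

**Proof.** Take any tour $\tau$. As long as there is a peak $k\ne n$, delete it and join its current predecessor $u_k$ to its current successor $v_k$. This saves $I_k(u_k,v_k)$. Here $u_k,v_k<k$, and they are distinct because $n$ is still present. In particular $k>2$. We end with a pyramidal tour $\sigma$ on the remaining nodes.

Let $\{i,\dots,j\}$ be a maximal interval of deleted nodes. Node $i-1$ is not a peak of $\sigma$, so it has a larger neighbor $x$ in $\sigma$, and $x>j$. Suppose their arc is $(x,i-1)$; the other direction is symmetric, using $C^T$. Replace this arc by $(x,j,j-1,\dots,i,i-1)$. The added cost is the left side of (1), and the deletions saved the right side.

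The exempt case does not arise. If $v_i=i-1$, then $i$ lies on the subpath of $\tau$ from $x$ to $i-1$, whose inner nodes were all deleted. But the first of these nodes that is smaller than $x$ always has a larger predecessor, so it is never a peak.

Different intervals use different arcs of $\sigma$, and no replacement creates a peak. Making all the replacements gives a pyramidal tour on $N$ of cost at most $C(\tau)$. □

The *Demidenko condition* [4, 5] requires, for $A=C$ and $A=C^T$ and all $i<j<j+1<l$,
$$A(i,j)+A(l,j+1)\le A(i,j+1)+A(l,j),\tag{2}$$
$$A(l,j+1,j,i)\le A(l,j,j+1,i).\tag{3}$$

**Corollary 1** ([4]). *A matrix satisfying the Demidenko condition is solvable.*

**Proof.** As in [1, Lemma 2], we check (1) term by term. Let $u,v<k<x$. If $u<v$, then
$$I_k(u,v)\ge I_k(u,k-1)\ge I_k(x,k-1),$$
first by repeated use of (2) with $l=k$, and then by (2) with $l=x$. If $u>v$, then
$$I_k(u,v)\ge I_k(k-1,v)\ge I_k(x,k-1),$$
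by (2) for $C^T$ and then by (3). The same argument applies to $C^T$. □

## 4. The shortest path bound

Fix nodes $a<b$.

**Definition 3.** For $b\le i<j$, an *$(i,j)$-detour* is a path of one of the following forms:

(i) $(u,i+1,\dots,j,v)$ or $(u,j,\dots,i+1,v)$, where $u,v\le\max\{b,i-1\}$, $u\ne v$, $u\ne a$ and $v\ne b$;

(ii) $(i,i+1,\dots,j,i-1)$ or its inverse.

Its *excess* is its cost minus the cost of the arc from its first node to its last. Let $r(i,j)$ be the least excess of an $(i,j)$-detour. The shortest path distances from $b$ under these weights are
$$d_{a,b}(b)=0,\qquad d_{a,b}(j)=\min_{b\le i<j}\{d_{a,b}(i)+r(i,j)\}.$$

This is the network of [1, Section 4]. Inserting $i+1,\dots,j$ in turn writes an excess as a sum of terms $I_k$. Form (i) then gives the sums called $S3$ and $S1$ there, and form (ii) gives $S4$ and $S2$.

The text of [1] available to us restricts form (i) in two further ways:

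* **(R1)** If $a\ne1$, it requires $v\ne a$ on the network arc from $b$ directly to the target node.
* **(R2)** If $i>b$, it requires $u,v<i-1$.

The second appears to be a misprint, since the discussion preceding it in [1] uses our range $u,v\le i-1$. We omit both, because either one makes the main theorem false (Appendix A).

**Lemma 1.** *Let $j\ge b$, and let $\mu$ be a simple path from $b$ to $a$ with node set $\{1,\dots,j\}$. Let $\mu_0$ be obtained from $\mu$ by skipping all nodes larger than $b$. Then*
$$C(\mu)\ge C(\mu_0)+d_{a,b}(j).$$

**Proof.** We use induction on $j$, the case $j=b$ being trivial. For $j>b$ it suffices to find an $(i,j)$-detour in $\mu$, for some $i$. Skipping its inner nodes leaves a path on $\{1,\dots,i\}$, so that
$$C(\mu)\ge C(\mu_0)+d_{a,b}(i)+r(i,j)\ge C(\mu_0)+d_{a,b}(j).$$

Nodes larger than $b$ are inner nodes of $\mu$. Take the least $i\ge b$ for which $\mu$ or $\mu^{-1}$ has a subpath $(p,i+1,\dots,j,q)$; the value $i=j-1$ qualifies. If $i=b$ or $i\notin\{p,q\}$, this gives a detour of form (i), since no arc of $\mu$ leaves $a$ or enters $b$. Otherwise, minimality shows that $i$ is not adjacent to $i+1$. Hence $q=i$ and $j>i+1$, and $(i+1,\dots,j,i)$ gives an $(i+1,j)$-detour of form (ii). □

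## 5. The common generalization

For $a<b<n-1$, consider the following two conditions on $C$.

**$Q^1_{a,b}$:** We have $d_{a,b}(n-1)+C(a,n,b)\ge C(\pi)$ for at least one of the paths
$$\pi=(a,n,n-1,\dots,b+1,b),\qquad \pi=(a,b+1,\dots,n-1,n,b).$$

**$Q^2_{a,b}$:** For all distinct $u,v<n-1$ with $u\ne a$ and $v\ne b$, the $4\times4$ submatrix with rows $a,u,n-1,n$ and columns $v,b,n-1,n$, in these orders, is solvable.

These are the conditions of [1, Section 6]. There the two differences $C(a,n,b)-C(\pi)$ appear as the telescoping sums $\sum_{k=b+1}^{n-1}R(k,k-1,n,k)$ and $\sum_{k=b+1}^{n-1}R(a,k,k,k+1)$.

Say that $C$ satisfies $Q$ if, for all $a<b<n-1$, each of $C$ and $C^T$ satisfies $Q^1_{a,b}$ or $Q^2_{a,b}$.

**Definition 4** ([1, Definition 12]). Every matrix of order at most 3 has *property $P$*. A larger matrix $C$ has property $P$ if either

(i) $C$ satisfies $Q$ and all upper minors of $C$ have property $P$; or

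(ii) $C_R$ satisfies $Q$ and all lower minors of $C$ have property $P$.

Different minors may use different alternatives.

**Theorem 2** ([1, Theorem 7], with the weights of Definition 3). *A matrix with property $P$ is solvable.*

**Proof.** We use induction on $n$. Let $n\ge4$. The minors named in the applicable alternative are solvable by induction. By Observation 1 we may therefore assume that $C$ satisfies $Q$ and that its upper minors are solvable. These assumptions are preserved by transposition. So we may also assume that an optimal tour $\tau$ consists of $(a,n,b)$, with $a<b$, and a path $\mu$ from $b$ to $a$.

We first find an optimal tour in which $n-1$ and $n$ are adjacent. If $b=n-1$, take $\tau$. Otherwise there are two cases.

*Case (i): $Q^1_{a,b}$ holds.* By Lemma 1,
$$C(\tau)\ge C(\mu_0)+d_{a,b}(n-1)+C(a,n,b)\ge C(\mu_0)+C(\pi).$$
So $\mu_0$ and $\pi$ together form the required tour.

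*Case (ii): $Q^2_{a,b}$ holds.* Write $\mu=(b,\dots,u,n-1,v,\dots,a)$. Contract $\tau$ along the four paths $(v,\dots,a)$, $(b,\dots,u)$, $(n-1)$, $(n)$. The resulting matrix is one of those in $Q^2_{a,b}$, so it has an optimal tour that is pyramidal. Nodes 3 and 4 are adjacent in that tour, and its expansion is the required tour by Observation 2.

In the tour just found, contract the arc joining $n-1$ and $n$, leaving the other nodes single. The resulting matrix is an upper minor, so it has an optimal tour that is pyramidal. Expansion replaces the largest node of this tour by the two largest nodes of $N$. The result is pyramidal, and it is optimal by Observation 2. □

**Remark.** The same proof works under a weaker hypothesis. Each alternative of Definition 4 need only mention the two minors of order $n-1$. Also, for $i>2$ the $(i,j)$-detours from $b$ to $a$ may be omitted, since none can occur in the path of Lemma 1. This is a part of (R1) that can safely be kept.

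## Appendix A

The examples below are not used in the proofs. Each satisfies $P$ when one of the restrictions (R1), (R2) is imposed, and neither is solvable.

We use two facts. First, a solvable matrix of order 4 has property $P$, since $Q^2_{1,2}$ asserts just its solvability. Second, $Q^1_{a,b}$ for a matrix $A$ means that one of the following holds:
$$d_{a,b}(n-1)+A(n,b)\ge A(n,n-1,\dots,b),\tag{4}$$
$$d_{a,b}(n-1)+A(a,n)\ge A(a,b+1,\dots,n).\tag{5}$$

**Example 1: restriction (R1).** Let
$$C=\begin{pmatrix}0&1&1&0&9\\1&0&1&3&0\\0&1&0&3&9\\1&0&1&0&1\\9&9&0&1&0\end{pmatrix}.$$
The unique optimal tour is $(1,4,2,5,3,1)$, of cost 0. It is not pyramidal.

*Condition $Q$.* For $C$ and $(a,b)=(2,3)$, (R1) leaves the detours $(3,4,1)$, $(3,4,2)$, $(2,4,3)$, with excesses $4,2,3$. Thus $d_{2,3}(4)=2$, and (4) holds with equality.

For the other pairs in $C$, and all pairs in $C^T$, we have $A(a,5)=9$. Every excess is at least $-1$, so $d_{a,b}(4)\ge-2$. The right side of (5) is at most 5, so (5) holds.

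*Minors.* The upper minors of order 4 correspond to tours through $(5,4)$ and through $(4,5)$. Among such tours, those that avoid the arcs of cost 9 are:

| Arc | Pyramidal tour of cost 3 | Other tour |
|---|---|---|
| $(5,4)$ | $(1,2,5,4,3,1)$ | $(1,3,2,5,4,1)$, cost 4 |
| $(4,5)$ | $(1,4,5,3,2,1)$ | $(1,2,4,5,3,1)$, cost 5 |

Both minors are solvable, so $C$ has property $P$ under (R1).

**Example 2: restriction (R2).** Let
$$C=\begin{pmatrix}0&-2&0&0&0&-6\\0&0&1&0&0&0\\1&0&0&0&0&0\\0&0&0&0&0&-1\\0&0&0&0&0&-5\\0&-6&0&-1&-5&0\end{pmatrix}.$$
The tour $(1,6,2,5,3,4,1)$ costs $-12$. The only pyramidal tours using an arc of cost $-6$ are $(1,6,5,4,3,2,1)$ and $(1,3,4,5,6,2,1)$, and both cost $-11$. The other pyramidal tours cost at least $-8$. So $C$ is not solvable.

*Condition $Q$.* For $C$ and $(a,b)=(1,2)$, (R2) gives
$$r(2,3)=2,\quad r(2,4)=r(2,5)=1,\quad r(3,4)=r(3,5)=-1,\quad r(4,5)=0.$$
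Thus $d_{1,2}(5)=1$, and (4) holds with equality.

In all other cases $A(6,b)\ge-1$. Every excess is at least $-1$, so $d_{a,b}(5)\ge-3$. The right side of (4) is at most $-4$, so (4) holds.

*Upper minors $B$ of order 4.* One of $B(1,4)$, $B(4,2)$ is zero, and the other is $0$ or $-6$. They are the costs of the pyramidal tours $(1,4,3,2,1)$ and $(1,3,4,2,1)$. The two non-pyramidal tours cost $0$ and $B(1,4)+B(4,2)+2$. So $B$ is solvable.

*Upper minors $B$ of order 5.* We check alternative (ii) of Definition 4. If $B$ uses column 6 of $C$, move node 2 to just before node 1. If it uses row 6, move node 1 to just after node 2. When all their neighbors are larger than 2, this move never raises the cost. Hence $B_R$ and its transpose satisfy every $Q^2_{a,b}$.

It remains to check the two lower minors of $B$ of order 4. In the one using row 1 and column 2, the nonzero off-diagonal entries lie in a single row or column. It is solvable because every arc belongs to some pyramidal tour. In the one using row 2 and column 1, both non-pyramidal tours cost 0, and so does $(1,2,3,4,1)$ or its inverse. So $C$ has property $P$ under (R2).
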